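# Quantum graph sparsification by repeated minimum finding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apers and de Wolf proved that a quantum algorithm can output an $\varepsilon$-spectral sparsifier of a weighted graph in time $\widetilde O(\sqrt{mn}/\varepsilon)$ in the adjacency array model and $\widetilde O(n^{3/2}/\varepsilon)$ in the adjacency matrix model. We give a short proof that imports only Grover search, including minimum finding, and the matrix Bernstein inequality. It allows arbitrary positive weights. Like the original, it assumes quantum-readable classical memory and polylogarithmic-time arithmetic on weights.

## 1 Introduction

A dense graph can often be replaced by a much sparser one before an algorithm is run on it. Let $G=(V,E,w)$ be an undirected graph with $n$ vertices, $m\ge1$ edges and positive weights, without loops or parallel edges. Its Laplacian is $L=\sum_e w_e\chi_e\chi_e^T$, where $\chi_{uv}=\mathbf 1_u-\mathbf 1_v$. A reweighted subgraph $H$ is an *$\varepsilon$-spectral sparsifier* of $G$ if its Laplacian satisfies

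$$(1-\varepsilon)L\preceq L_H\preceq(1+\varepsilon)L .$$

This notion is due to Spielman and Teng [ST11]. It strengthens the cut sparsifiers of Benczúr and Karger [BK96], and it is a basic tool for cut problems and Laplacian solving [ST14].

Spielman and Srivastava [SS11] obtain a sparsifier with $\widetilde O(n/\varepsilon^2)$ edges by sampling each edge according to its *leverage score* $w_eR_e$. Here $R_e=\chi_e^TL^+\chi_e$ is the effective resistance, and $L^+$ is the pseudoinverse of $L$. Upper bounds on the scores serve equally well, provided that they sum to $\widetilde O(n)$. The difficulty for a sublinear algorithm is to find such bounds without reading the graph.

Apers and de Wolf [AdW19] overcame this with a quantum algorithm that first builds a rough sparsifier and then solves linear systems in it. We show that the bounds can be read off directly from a one-line recurrence, in which every vertex takes a minimum over its neighbors.

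## 2 Quantum sparsification without spanners or Laplacian solvers

In the *adjacency array model*, a query returns the degree of a vertex, or its $i$-th neighbor and the weight of that edge. In the *adjacency matrix model*, a query returns the weight of a pair of vertices, which is zero for a non-edge. As in [AdW19], time counts gates, queries and accesses to a QRAM, that is, a classical memory that can be read in superposition. An arithmetic operation on weights takes time $\widetilde O(1)$. The notation $\widetilde O$ hides powers of $\log n$ only, and "with high probability" means with probability $1-O(1/n)$.

We prove the main theorem of [AdW19], in the form given in [ALdW, Theorem 1].

**Theorem 1.** *Let $0<\varepsilon\le1$. There is a quantum algorithm that, given query access to $G$, outputs with high probability the edges and weights of an $\varepsilon$-spectral sparsifier of $G$ with $\widetilde O(n/\varepsilon^2)$ edges. It takes time $\widetilde O(\sqrt{mn}/\varepsilon)$ in the adjacency array model and $\widetilde O(n^{3/2}/\varepsilon)$ in the adjacency matrix model.*

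The original proof runs the iterative sparsifier of Koutis and Xu [KX16] on Thorup–Zwick spanners [TZ05], which it builds from quantum shortest-path trees [DHHM06]. It represents the intermediate graphs by a long random string, simulated with the hash functions of Christiani, Pagh and Thorup [CPT15]. It then improves the dependence on $\varepsilon$ using the resistance data structure of [SS11], which rests on a near-linear time Laplacian solver and on dimension reduction.

Apers and Gribling [AG23] found a second route, valid for general tall matrices, through the repeated halving of Cohen et al. [CLM+15]. It avoids spanners, but computes leverage scores at every level of a recursion over implicit random subgraphs. To do this within the time of Theorem 1, one again uses a fast Laplacian solver.

Our proof constructs no intermediate sparsifier and solves no linear system. It uses the following two standard facts.

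**Fact 1 (quantum search [Gro96, BBHT98, DH96]).** *Consider a list of $D\le n$ numbers, each computable from its index in time $\widetilde O(1)$. With error probability at most $n^{-3}$, a quantum algorithm can find the minimum in time $\widetilde O(\sqrt D)$. With the same error probability, it can find all nonzero entries in time $\widetilde O(\sqrt{D(z+1)})$, where their number $z$ need not be known.*

**Fact 2 (matrix Bernstein [Tro12, Theorem 1.4]).** *Let $X_e$ be finitely many independent random symmetric $n\times n$ matrices with $\mathbb E X_e=0$, $\|X_e\|\le\beta$ and $\|\sum_e\mathbb E X_e^2\|\le\sigma^2$. Then for all $y\ge0$,*

$$\Pr\Big[\big\|\textstyle\sum_e X_e\big\|\ge y\Big]\le 2n\exp\Big(-\dfrac{y^2}{2\sigma^2+2\beta y/3}\Big).$$

We describe the algorithm classically. Section 4 implements it using Fact 1. Let $V=\{0,\dots,n-1\}$, and set

$$k=\lceil\log_2 n\rceil+2,\qquad \delta=\frac{\varepsilon^2}{32k^2}.$$

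**A trial.** Choose $j\in\{1,\dots,k\}$ uniformly, and put each vertex in a set $S$ independently with probability $2^{-j}$. Let $x_0(v)=0$ for $v\in S$ and $x_0(v)=\infty$ otherwise. In each round $i=1,\dots,k$, every vertex $u$ draws an independent uniform $r_i(u)\in\{1/n,2/n,\dots,1\}$, and we compute for every $v$

$$x_i(v)=\min_{u:\,uv\in E}\ \max\Big\{x_{i-1}(u),\ \frac{r_i(u)}{w_{uv}}\Big\},\tag{1}$$

where an empty minimum is $\infty$. If $uv\in E$ and $x_{i-1}(u)<x_i(v)$, we say that in round $i$ the vertex $v$ *charges* the amount $w_{uv}\,x_i(v)$ to the edge $uv$.

**The algorithm.**

1. Run $108k^2$ independent trials and store all the vectors $x_i$. These implicitly define, for each edge $e$, a score $\tau_e$: it is $8k^2$ times the largest charge that $e$ receives, or $0$ if it receives none.
2. Take a prime $q\in[n^2,2n^2]$ and a uniformly random polynomial $h$ of degree less than $2k$ over $\mathbb F_q$. For $e=uv$ with $u<v$, write $h(e)=h(un+v)\in\{0,\dots,q-1\}$.
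3. Output the graph $H$ of all edges with $h(e)<q\tau_e/\delta$. Give such an edge weight $w_e/p_e$, where $p_e=\min\{1,\lceil q\tau_e/\delta\rceil/q\}$ is the probability over $h$ that it is kept.

To interpret (1), fix a threshold $t$ and start a message at the vertices of $S$. In round $i$, a vertex $u$ that has just received the message passes it to each neighbor $v$ with $r_i(u)\le tw_{uv}$. Then $x_i(v)$ is the least $t$ for which $v$ receives the message in round $i$. An edge of large resistance will receive a large charge because, even at a large threshold, the message can reach one endpoint and miss the other.

Several ideas in the analysis are borrowed. Kapralov and Panigrahy [KP12] showed that short paths in random subgraphs certify small resistance, and the first step of Lemma 2 is a version of this. See also [LPP99] for a related bound in first-passage percolation. The closest classical algorithm is that of Baumann and Zöcklein [BZ26], who turn this principle into solver-free resistance estimates, using low-diameter decompositions at each weight scale. The second step of Lemma 2 is the random-subset argument from the embeddings of Bourgain [Bou85] and Matoušek [Mat96]. Lemma 1 is in the spirit of the sampling lemma of Karger, Klein and Tarjan [KKT95]. Lemma 3 is, up to parameters, the bounded-independence form of [SS11] due to Doron, Murtagh, Vadhan and Zuckerman [DMVZ20], and we include a proof by their moment method.

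Our contribution is the use of recurrence (1) and its charges. They treat all weight scales at once, need random numbers only at the vertices, and let us bound the sum of the scores one vertex at a time.

## 3 Correctness of the algorithm

Each $r=r_i(u)$ satisfies, for all $\theta\ge0$,

$$\Pr[r\le\theta]\le\theta,\qquad \Pr[r\ge\theta]\le\max\{0,\,1-\theta+1/n\}\le\exp(1/n-\theta).\tag{2}$$

First we show that no vertex charges much.

**Lemma 1.** *Fix a trial, a round $i$ and a vertex $v$. The total amount that $v$ charges in this round exceeds $3k$ with probability at most $\exp(1-3k)$.*

*Proof.* Condition on $x_{i-1}$. If it is infinite at every neighbor of $v$, then $v$ charges nothing. Otherwise $x_i(v)$ is finite, and the total is $\Phi(x_i(v))$, where

$$\Phi(t)=\sum_{u:\ uv\in E,\ x_{i-1}(u)<t}t\,w_{uv}.$$

By (1), the event $x_i(v)\ge t$ requires $r_i(u)\ge tw_{uv}$ for every $u$ in this sum. These fewer than $n$ events are independent, so (2) gives

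$$\Pr[x_i(v)\ge t]\le\exp(1-\Phi(t)).$$

Among the finitely many possible values of $x_i(v)$, apply this to the smallest $t$ with $\Phi(t)>3k$. If there is no such value, there is nothing to prove. ∎

Next we show that every edge has a fair chance of being charged nearly its leverage score.

**Lemma 2.** *Fix an edge $e=ab$. In one trial, with probability at least $1/(36k)$, it receives a charge of at least $w_eR_e/(8k^2)$.*

*Proof.* Let $t=R_e/(8k^2)$. Call an edge $uv$ *open* if $\min\{r_i(u),r_i(v)\}\le tw_{uv}$ for some $i$. By (2) and a union bound, this has probability at most $2ktw_{uv}$.

*Step 1: with probability at least $1/2$, no path of at most $2k$ open edges joins $a$ and $b$.* The vector $f=L^+\chi_e/R_e$ satisfies $f_a-f_b=1$ and $f^TLf=1/R_e$. Hence

$$Q=\sum_{uv\text{ open}}(f_u-f_v)^2\qquad\text{has}\qquad \mathbb E Q\le 2kt\,f^TLf=\frac1{4k}.$$

Along any path from $a$ to $b$ the differences of $f$ sum to $1$. By Cauchy–Schwarz, such a path with at most $2k$ edges, all open, forces $Q\ge1/(2k)$. The claim follows from Markov's inequality.

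*Step 2: fix all the $r_i(u)$ so that there is no such path. Then, with probability at least $1/(18k)$ over $j$ and $S$, the edge $e$ receives a charge of at least $w_et$.* Define sets, which do not depend on $S$, by

$$B_0(v)=\{v\},\qquad B_i(v)=\bigcup_{u:\ uv\in E,\ r_i(u)\le tw_{uv}}B_{i-1}(u).$$

By induction on $i$, every vertex of $B_i(v)$ is joined to $v$ by a walk of $i$ open edges, and

$$x_i(v)\le t\iff S\cap B_i(v)\ne\emptyset.\tag{3}$$

Consider the alternating sequence $B_0(a),B_1(b),B_2(a),B_3(b),\dots$ up to index $k$. Consecutive sets are disjoint, since a common vertex would give an open path from $a$ to $b$ with fewer than $2k$ edges. The first set has size $1$, and all sizes are at most $n<2^k$. So there is a first index $i\ge1$ at which the size is at most twice the previous one. Naming the endpoints of $e$ suitably as $u$ and $v$, we obtain disjoint sets

$$A=B_{i-1}(u)\neq\emptyset,\qquad B=B_i(v),\qquad |B|\le2|A|.$$

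Since $2^k\ge4n$, with probability $1/k$ the trial picks the $j$ with $4|A|\le2^j<8|A|$. Given this $j$, the set $S$ meets $A$ with probability at least $1-\exp(-1/8)\ge1/9$. Independently, it misses $B$ with probability at least $1-|B|2^{-j}\ge1/2$. If both happen, then $x_{i-1}(u)\le t<x_i(v)$ by (3), so $v$ charges more than $w_et$ to $e$. ∎

It remains to show that sampling with the polynomial $h$ is random enough.

**Lemma 3.** *Let $(\xi_e)_{e\in E}$ be $2k$-wise independent bits with $\Pr[\xi_e=1]=p_e\ge\min\{1,w_eR_e/\delta\}$. With probability at least $1-1/n$, the graph $H$ with weights $\xi_ew_e/p_e$ is an $\varepsilon$-spectral sparsifier of $G$.*

*Proof.* Let $M_e=w_eL^{+/2}\chi_e\chi_e^TL^{+/2}$, where $L^{+/2}=(L^+)^{1/2}$. Then $M_e\succeq0$, $\|M_e\|=w_eR_e$ and $\sum_eM_e\preceq I$. Put $X_e=(\xi_e/p_e-1)M_e$ and $Z=\sum_eX_e$. Every $\chi_e$ lies in the image of $L$, so $L_H-L=L^{1/2}ZL^{1/2}$. It therefore suffices to show that $\|Z\|\le\varepsilon$.

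If $p_e=1$ then $X_e=0$. Otherwise $\|X_e\|\le\|M_e\|/p_e\le\delta$ and $\mathbb E X_e^2\preceq M_e^2/p_e\preceq\delta M_e$. Let $Z'$ be defined like $Z$, but from fully independent bits with the same marginals. Fact 2 with $\beta=\sigma^2=\delta\le1$ gives, for all $s\ge0$,

$$\Pr\big[\|Z'\|\ge s\sqrt\delta\,\big]\le2n\exp\Big(-\frac{s^2}{2+s}\Big)\le 2n\exp(2-s)\le15n\exp(-s).$$

Integrating against $2k\,s^{2k-1}ds$ yields $\mathbb E\|Z'\|^{2k}\le15n\,(2k)!\,\delta^k$.

Each term in the expansion of $\operatorname{tr}Z^{2k}$ involves at most $2k$ of the bits, so

$$\mathbb E\|Z\|^{2k}\le\mathbb E\operatorname{tr}Z^{2k}=\mathbb E\operatorname{tr}(Z')^{2k}\le n\,\mathbb E\|Z'\|^{2k}\le15n^2(4k^2\delta)^k.$$

As $4k^2\delta=\varepsilon^2/8$ and $2^k\ge4n$, Markov's inequality gives $\Pr[\|Z\|>\varepsilon]\le15n^2\,8^{-k}\le1/n$. ∎

Together the three lemmas give the correctness part of Theorem 1.

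**Corollary 1.** *With high probability the algorithm outputs an $\varepsilon$-spectral sparsifier of $G$ with $O(n\log^8(n)/\varepsilon^2)$ edges.*

*Proof.* By Lemma 2, a given edge has $\tau_e<w_eR_e$ with probability at most

$$\Big(1-\frac1{36k}\Big)^{108k^2}\le\exp(-3k)\le n^{-3}.$$

Take a union bound over the edges, and another over the $108k^3n$ choices of trial, round and vertex in Lemma 1. With high probability,

$$\tau_e\ge w_eR_e\ \text{ for all }e,\qquad \sum_e\tau_e\le8k^2\cdot108k^3n\cdot3k=O(nk^6).$$

Fix such scores. By polynomial interpolation, the values $h(e)$ are uniform and $2k$-wise independent. Since $p_e\ge\min\{1,\tau_e/\delta\}$, Lemma 3 shows that $H$ is an $\varepsilon$-spectral sparsifier with high probability.

The number of edges of $H$ has mean $\mu\le\sum_e(\tau_e/\delta+1/q)=O(nk^8/\varepsilon^2)$, and variance at most $\mu$ by pairwise independence. By Chebyshev's inequality, it exceeds $2\mu+n$ with probability at most $\mu/(\mu+n)^2\le1/n$. ∎

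We have not optimized the power of $\log n$, which Theorem 1 leaves unspecified. It can be lowered by running a classical near-linear time sparsifier on $H$.

## 4 Quantum time complexity

*Proof of Theorem 1.* In both models, the edges at a vertex $v$ lie in a list that we can query. Its length $D_v$ is $\deg(v)$ in the array model. In the matrix model $D_v=n$, and we ignore the entries that are non-edges. The total length $N=\sum_vD_v$ is $2m$ or $n^2$, respectively. Assume for now that $N\ge n$.

All random choices are classical, and we draw them and store them in QRAM in time $\widetilde O(n)$. This also covers finding $q$ with high probability, by trial division of random candidates. We then search one list at a time and add up the costs by Cauchy–Schwarz, as in [DHHM06].

In step 1, once $x_{i-1}$ is stored, each term in the minimum (1) is computable in time $\widetilde O(1)$. By Fact 1, computing and storing $x_i$ takes time

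$$\sum_v\widetilde O\big(1+\sqrt{D_v}\big)=\widetilde O\big(\sqrt{Nn}\big).$$

There are $108k^3=\widetilde O(1)$ rounds in total.

In step 3, given an edge $e=uv$ and its weight, we compute $\tau_e$ from the $O(k^3)$ values stored for $u$ and $v$, and $h(e)$ from the $2k$ coefficients of $h$. So we can test whether $e$ belongs to $H$, and find its new weight, in time $\widetilde O(1)$. By Fact 1 and Corollary 1, listing the edges of $H$ takes, with high probability, time

$$\sum_v\widetilde O\Big(1+\sqrt{D_v(\deg_H(v)+1)}\Big)=\widetilde O\Big(\sqrt{N\,(2|E(H)|+n)}\Big)=\widetilde O\big(\sqrt{Nn}/\varepsilon\big).$$

This is the claimed bound in both models, and we abort if it is exceeded. There are $\widetilde O(n)$ calls to Fact 1, so with high probability all of them succeed. The output is then exactly that of the algorithm of Section 2, to which Corollary 1 applies.

Finally, $N<n$ can occur only in the array model. There we begin by listing the vertices of nonzero degree with Fact 1 and reading their degrees. There are at most $\min\{n,2m\}$ of them, so this takes time $\widetilde O(\sqrt{mn})$ and reveals $m$. If $m<n$, we read and output $G$ itself, in time $\widetilde O(m)\subseteq\widetilde O(\sqrt{mn})$. Otherwise $N\ge n$, and we proceed as above. ∎

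**Remark.** The algorithm also meets the space bounds stated in [AdW19], when $\varepsilon$ and the weights are given as $O(\log n)$-bit numbers (floating point is allowed). The QRAM holds only $\widetilde O(n)$ bits, since the lists are searched one at a time. Moreover, $O(\log n)$ qubits suffice. Every finite nonzero $x_i(v)$ is a single ratio $r/w$, so each comparison is an exact cross-multiplication. Writing $h(un+v)=\sum_{l<2k}\alpha_l(u)v^l$ and tabulating all $\alpha_l(u)$ and $v^l$ modulo $q$, we can accumulate $h(e)$ in one register. A second register counts the charges large enough to put $e$ in $H$. In both sums, each term is uncomputed before the next is added.
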